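# Ordinal Capacity Bounds Dimension at Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordinal capacity of a metric space counts how many points can surround a center while being farther from each other than from that center. It depends only on comparisons of distances, and it has been used to bound the embedding dimension of similarity data from below. We prove that it also gives an upper bound, in every metric space: finite capacity implies finite Assouad–Nagata dimension, with constants that depend on the capacity alone. Together with a classical construction, this characterizes the spaces of finite Assouad–Nagata dimension as those of finite strict capacity, up to a snowflake and a bi-Lipschitz change of metric. The dimension is at most doubly exponential in the capacity, and we show that it can be exponential. A refinement of the capacity extends the bound to hyperbolic spaces and trees. As an application, finite data sets of bounded capacity embed in a fixed product of hyperbolic planes, preserving every comparison between distances that differ by more than a fixed factor.

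## 1 Introduction

Similarity measurements often have the form $y_{m,n}=\phi(d(x_m,x_n))$, where the metric $d$ and the monotone function $\phi$ are both unknown. Such data reveal only the order of the distances. Tabaghi, Peng, Milenkovic and Dokmanić [1] proposed to infer the underlying geometry from the patterns in this order. Their main invariant, the *ordinal capacity*, is finite in Euclidean and spherical spaces and grows exponentially with the dimension. A large capacity therefore rules out a low-dimensional Euclidean or spherical model.

This argument presupposes a model, and it runs in one direction. We study the other direction, with no model: *if the capacity of a data set is small, must its geometry be low-dimensional?*

Topological dimension is of no use here, since it vanishes on finite sets. We use the *Assouad–Nagata dimension*, which asks for a clustering with boundedly many colors at every scale. It is the hypothesis behind general embedding and extension theorems for metric spaces [2]. Our contributions are the following.

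1. We prove that every metric space of finite ordinal capacity has finite Assouad–Nagata dimension (Theorem 1). No compactness, doubling or geodesic assumption is made. In particular, if one ordinal spread variable of [1] never takes its largest value, then the support of the data distribution is finite-dimensional.
2. We deduce a characterization of finite Assouad–Nagata dimension in terms of capacity (Theorem 2).
3. We show that the dimension can be exponentially large in the capacity. In fact, every space of asymptotic dimension $m$ is coarsely equivalent to one of strict capacity $\log_2(m+1)+O(1)$ (Theorem 3).
4. We introduce the *shell capacity*, which is finite in hyperbolic spaces and grows with their dimension, as requested in [1]. It bounds the dimension of every geodesic space (Theorem 4). We also derive embedding guarantees for finite data of bounded capacity (Corollary 3).

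Our upper bound is doubly exponential and our lower bound is singly exponential. We do not determine the exact rate. All proofs are in the Supplement.

### 1.1 Related Works

Recovery of a configuration from comparisons is understood when the points fill a Euclidean domain [3, 4] or a geodesic space [5]. Those results concern uniqueness and accuracy, and they do not derive a dimension bound from a missing pattern.

The strict form of the ordinal capacity is an old invariant. A space has strict capacity at most $n+2$ exactly when it has de Groot's property $\mathsf{GP}_n$ [6]. De Groot proved that a compact space with this property has topological dimension at most $n$, and asked about noncompact spaces; see [7]. Katětov's inequality [8] gives the bound $2n$ in general. These results concern topological dimension only. The property also implies a weak differentiation theorem for measures [9], and through it the consistency of nearest neighbor classification [10]. The "Nagata dimension" in [10] is a Besicovitch-type condition, different from the dimension studied here.

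The Assouad–Nagata dimension was introduced in [11] and developed by Lang and Schlichenmaier [2], who showed that it is finite for doubling spaces. Doubling spaces have finite capacity [10], so Theorem 1 extends their result, with a weaker numerical bound. We are not aware of an earlier bound on the Assouad–Nagata or asymptotic dimension in terms of capacity.

Three ingredients below are borrowed. Building a special metric from a sequence of covers is due to Nagata [12], and the scale-invariant version goes back to Assouad [11]; thus only one implication of Theorem 2 is new. We use the skew set-pair inequality of Frankl [13] and Kalai [14]. The passage from spheres to annuli in Theorem 4 is a standard layering argument; see, e.g., [15].

## 2 Capacity and Dimension

*Preliminaries.* Let $(S,d)$ be a metric space. Its *threshold graph* $G_r$ joins two points when their distance is at most $r$. For $0<\gamma\le1$, the metric $d^\gamma$ is called a *snowflake* of $d$. It orders the distances in the same way as $d$.

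**Definition 1.** Distinct points $x_0,x_1,\dots,x_q$ form a *strictly dense set*, with *center* $x_0$ and *leaves* $x_1,\dots,x_q$, if
$$\max_{1\le i\le q} d(x_0,x_i)<\min_{1\le i<j\le q} d(x_i,x_j).$$
The *strict capacity* $K^\circ(S)$ is the supremum of the cardinalities of such sets. The minimum over an empty set is $+\infty$.

The capacity $K(S)$ of [1] is defined with $\le$ in place of $<$. Hence $K^\circ\le K$, with equality when the distances have no ties. Any dimension bound in terms of $K^\circ$ thus holds for $K$ as well. For $p\ge1$, the inequality $K^\circ(S)\le p+1$ says that *in each threshold graph, no vertex has $p+1$ pairwise nonadjacent neighbors*.

Given a coloring of $S$ and a scale $s>0$, an *$s$-cluster* is a connected component of the subgraph of $G_s$ induced by one color class.

**Definition 2.** We write $\operatorname{asdim}S\le m$ if, for each $s>0$, there is a coloring with $m+1$ colors whose $s$-clusters have uniformly bounded diameters. We write $\dim_{\rm AN}S\le m$, *with constant $c$*, if the bound can always be taken to be $cs$.

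These are the usual asymptotic and Assouad–Nagata dimensions [2, 16]. They satisfy $\operatorname{asdim}\le\dim_{\rm AN}$. By definition, $\dim_{\rm AN}$ is unchanged by snowflakes and by bi-Lipschitz changes of metric. For a finite data set, a bound on $\dim_{\rm AN}$ is informative when the constant $c$ does not depend on the data.

## 3 The Dimension Bound

For $p\ge1$, put
$$a_p=2^{p-1},\qquad T_p=p(p+1)^p,\qquad L_p=\binom{a_p+T_p}{a_p}.$$

**Theorem 1.** *Every metric space with $K^\circ(S)\le p+1$ satisfies*
$$\dim_{\rm AN}S\le L_p\le 2^{4^p},$$
*with constant $4(p+1)(L_p+1)$.*

The obvious approach does not prove this. The balls of radius $r$ around a maximal independent set of $G_r$ cover $S$, and each point lies in at most $p$ of them. But a dimension bound needs a cover whose overlaps stay bounded after a slight enlargement. In a doubling space this is automatic. Under our hypothesis, a ball of radius $(1+\epsilon)r$ can contain infinitely many of the centers, as happens in an infinite equilateral space.

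We obtain Theorem 1 from a statement about two graphs, which needs no triangle inequality.

**Proposition 1.** *Let $G$ be a graph in which no vertex has $p+1$ pairwise nonadjacent neighbors. Let $H$ be a graph on the same vertices, such that distinct vertices at $H$-distance at most $2L_p+2$ are adjacent in $G$. Then the vertices have a coloring with $L_p+1$ colors in which every monochromatic component of $H$ has $G$-diameter at most $2p+2$.*

The proof has two steps. First, we give each vertex a short list of nearby labels, so that the lists in any neighborhood are all met by a bounded set of labels. Second, we grow an $H$-ball around each vertex and track the family of bounded sets meeting all of its lists. This family can change only a bounded number of times. A radius at which it pauses is the color of the vertex.

Theorem 1 can be expressed through the statistic used in [1]. Sort the distances among $N$ points in decreasing order, breaking ties by any fixed rule. The *ordinal spread* $\alpha_N$ is the first position by which all $N$ points have appeared. Its largest possible value is $\binom{N-1}{2}+1$.

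**Corollary 1.** *Let $P$ be a Borel probability measure on a separable metric space, and let $N\ge4$. If $N$ independent samples from $P$ almost surely have $\alpha_N\le\binom{N-1}{2}$, then the support of $P$ has Assouad–Nagata dimension at most $L_{N-2}$.*

A space of finite dimension can have infinite capacity; the hyperbolic plane is an example [1]. The converse of Theorem 1 does hold after the changes of metric that the dimension ignores.

**Theorem 2.** *A metric space $(S,d)$ has finite Assouad–Nagata dimension if and only if some snowflake of $d$ is bi-Lipschitz equivalent to a metric $d'$ with $K^\circ(S,d')<\infty$. In that case one can arrange $K^\circ(S,d')\le\dim_{\rm AN}S+2$.*

## 4 The Growth of Dimension with Capacity

In Euclidean spaces, the dimension is logarithmic in the capacity. In general, the topological dimension is at most linear in it. For the Assouad–Nagata dimension, an exponential loss is unavoidable.

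Two metrics on a set are *coarsely equivalent* if each is bounded by a finite nondecreasing function of the other. Such metrics have the same asymptotic dimension.

**Theorem 3.** *Let $k\ge1$ and $\operatorname{asdim}(S,d)<2^k$. Then $d$ is coarsely equivalent to a metric $d'$ with*
$$K^\circ(S,d')\le k+2.$$
*If $S$ is countable, then $d$ is also coarsely equivalent to a metric $d''$ with $K(S,d'')\le2k+4$.*

Take $S=\mathbb Z^{m}$ with $m=2^k-1$, which has asymptotic dimension $m$ [16]. For $p\ge2$, Theorems 1 and 3 give
$$2^{p-1}-1\;\le\;\max\{\dim_{\rm AN}S:\ K^\circ(S)\le p+1\}\;\le\;2^{4^p}.$$
The same bounds hold for $\operatorname{asdim}$. Thus the large-scale analogue of de Groot's inequality fails by an exponential margin. The second assertion of Theorem 3 shows that exponential growth persists when ties are counted, as in [1].

The two theorems also give a bound for each individual space.

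**Corollary 2.** *Let $K_c(S)$ be the least strict capacity of a metric coarsely equivalent to $d$. Then $K_c(S)$ is finite if and only if $m=\operatorname{asdim}S$ is finite. For $2\le m<\infty$,*
$$1+\tfrac12\log_2\log_2 m\;\le\;K_c(S)\;\le\;2+\lceil\log_2(m+1)\rceil .$$

## 5 Applications

### 5.1 Hyperbolic Spaces and Trees

The ordinal capacity is infinite in hyperbolic spaces of every dimension $n\ge2$. The authors of [1] suggest refining it with patterns involving several distinguished points. One additional point suffices.

**Definition 3.** The *shell capacity* of $S$ at a point $o$ is
$$K_{\rm sh}(S,o)=\sup_{t\ge0}K^\circ\big(\{x\in S: d(o,x)=t\}\big).$$

This quantity is again determined by comparisons, and $K_{\rm sh}\le K^\circ$.

**Proposition 2.** *For $n\ge2$, the spaces $\mathbb E^n$, $\mathbb S^n$ and $\mathbb H^n$ all have shell capacity $K^\circ(\mathbb S^{n-1})=2^{\Theta(n)}$ at every point. Every metric tree has shell capacity at most $2$.*

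**Theorem 4.** *Let $S$ be a geodesic space. If $K_{\rm sh}(S,o)\le p+1$ for one point $o$, then $\dim_{\rm AN}S\le2L_p+1$, with a constant depending only on $p$.*

Thus a single ordinal condition, satisfied by all space forms and all trees, forces a geodesic space to be finite-dimensional.

### 5.2 Nonmetric Embeddings

Following Alon et al. [17], a map $f:S\to Y$ has *relaxation* $\beta$ if
$$\beta\,d(x,y)<d(z,w)\ \Longrightarrow\ d_Y(f(x),f(y))<d_Y(f(z),f(w)).$$
For general $N$-point metrics, embeddings in $O(\log N)$ Euclidean dimensions require relaxation that tends to infinity with $N$ [17]. Bounded capacity removes this dependence.

**Corollary 3.** *For each $p$ there is a number $\beta_p$ such that every $N$-point metric space with $K^\circ\le p+1$ admits maps with relaxation $\beta_p$ into*

- *the product of $L_p+1$ hyperbolic planes, and*
- *a Euclidean space of dimension $O(\log N)$, where the implied constant is absolute.*

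Other consequences of finite dimension transfer in the same way. For example, Lipschitz maps from a closed subset of finite Assouad–Nagata dimension into a Banach space have Lipschitz extensions to the ambient metric space [2]. By Theorem 1, this holds for every closed subset of finite ordinal capacity.

---

# SUPPLEMENTARY MATERIALS

## 6 PROOFS OF THEOREMS AND PROPOSITIONS

**Notation.** Graphs may be infinite. We regard each vertex as adjacent to itself, and $N(y)$ denotes the set of vertices adjacent to $y$ in $G$, including $y$. Under the hypothesis of Proposition 1, a set of pairwise nonadjacent vertices in $N(y)$ has at most $p$ elements.

### 6.1 Proof of Proposition 1

Let $V$ be the vertex set, and abbreviate $a=a_p$, $T=T_p$, $L=L_p$.

**Lemma 1.** *There are nonempty sets $A(x)\subseteq V$ and sets $B(y)\subseteq V$, for $x,y\in V$, such that*

1. *$|A(x)|\le a$, and every element of $A(x)$ is within $G$-distance $p$ of $x$;*
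2. *$|B(y)|\le T$;*
3. *$A(x)\cap B(y)\ne\emptyset$ whenever $x\in N(y)$.*

*Proof.* **Layers.** Fix a well-ordering $\prec$ of $V$, and put $V_1=V$. At stage $k$, we have a set $V_k$, and each $x\in V_k$ has been given pairwise nonadjacent neighbors
$$b_1(x)\in I_1,\ \dots,\ b_{k-1}(x)\in I_{k-1}.$$
Define $I_k\subseteq V_k$ by recursion along $\prec$. A *witness* for $x\in V_k$ is a vertex $b\in I_k$ with $b\prec x$ that is adjacent to $x$ and to none of $b_1(x),\dots,b_{k-1}(x)$.

- If $x$ has no witness, put $x$ in $I_k$.
- Otherwise, let $b_k(x)$ be its least witness, and put $x$ in $V_{k+1}$.

Each vertex of $V_{k+1}$ has $k$ pairwise nonadjacent neighbors. Hence $V_{p+2}=\emptyset$, and $I_1,\dots,I_{p+1}$ partition $V$. Since members of $I_k$ have no witnesses at stage $k$, distinct members of $I_1$ are nonadjacent. For $k\ge2$, we have:

$(\ast)$ If $u,x\in I_k$ are adjacent and $u\preceq x$, then $u$ is adjacent to $b_j(x)$ for some $j<k$.

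For $u\prec x$, this holds because $u$ is not a witness. For $u=x$, take $j=1$.

**The sets $A(x)$.** Put
$$A(x)=\{x\}\quad(x\in I_1),\qquad A(x)=\bigcup_{j<k}A(b_j(x))\quad(x\in I_k,\ k\ge2).$$
By induction, for $x\in I_k$ with $k\ge2$, the set $A(x)$ is nonempty, has at most $2^{k-2}$ elements, and lies within $G$-distance $k-1$ of $x$. Since $k\le p+1$, this proves (1).

**The sets $B(y)$.** By induction on $k$, we define for every $y\in V$ a set $B_k(y)$ that meets $A(x)$ for all $x\in N(y)\cap I_k$. Start with $B_1(y)=N(y)\cap I_1$, which has at most $p$ elements.

For $k\ge2$, choose $u_1,u_2,\dots$ as follows: $u_i$ is the least element of $N(y)\cap I_k$ adjacent to none of $u_1,\dots,u_{i-1}$. The process stops after $q\le p$ choices. Put
$$B_k(y)=\bigcup_{i\le q}\ \bigcup_{j<k}B_j(u_i).$$

Let $x\in N(y)\cap I_k$. Since the process has stopped, there is a first index $i$ such that $x$ is adjacent to $u_i$. The vertex $x$ was eligible when $u_i$ was chosen, so $u_i\preceq x$. By $(\ast)$, there is $j<k$ with $b_j(x)\in N(u_i)\cap I_j$. By induction, $B_j(u_i)$ meets $A(b_j(x))$, which is a subset of $A(x)$. Thus $B_k(y)$ meets $A(x)$.

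Let $t_k=\sum_{j\le k}\sup_y|B_j(y)|$. Then $t_1\le p$ and $t_k\le t_{k-1}+p\,t_{k-1}$. So $t_{p+1}\le p(p+1)^p=T$, and $B(y)=\bigcup_kB_k(y)$ satisfies (2) and (3). ∎

We use the following known inequality.

**Lemma 2** (Frankl [13], Kalai [14]). *Let $A_1,\dots,A_m$ be sets of size at most $a$, and let $B_1,\dots,B_m$ be sets of size at most $T$. Suppose that $A_i\cap B_i=\emptyset$ for all $i$, and that $A_i\cap B_j\ne\emptyset$ for all $i<j$. Then $m\le\binom{a+T}{a}$.*

**The coloring.** Let $Q_i(x)$ be the set of vertices at $H$-distance at most $i$ from $x$. Define
$$\mathcal T_i(x)=\{B\subseteq V:\ |B|\le T,\ B\cap A(z)\ne\emptyset\text{ for all }z\in Q_i(x)\}.$$
These families decrease as $i$ grows. For $i\le2L+2$, we have $Q_i(x)\subseteq N(x)$. Hence $B(x)\in\mathcal T_i(x)$, and the family is nonempty.

We claim that, for each $x$, there is $j\in\{0,\dots,L\}$ with
$$\mathcal T_{2j}(x)=\mathcal T_{2j+2}(x).\tag{1}$$
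Otherwise, for each such $j$, choose $B_j\in\mathcal T_{2j}(x)\setminus\mathcal T_{2j+2}(x)$. Then choose $z_j\in Q_{2j+2}(x)$ with $A(z_j)\cap B_j=\emptyset$. If $i<j$, then $z_i\in Q_{2j}(x)$, so $A(z_i)\cap B_j\ne\emptyset$. These $L+1$ pairs contradict Lemma 2.

Color $x$ with the least $j$ satisfying (1).

**The components.** Suppose that $x$ and $x'$ are adjacent in $H$ and have color $j$. We have
$$Q_{2j}(x)\subseteq Q_{2j+1}(x')\subseteq Q_{2j+2}(x).$$
Together with (1), this gives $\mathcal T_{2j+1}(x')=\mathcal T_{2j+1}(x)$. Hence this family is constant on each component $C$ of color $j$.

Choose an inclusion-minimal member $B$ of the common family. It is nonempty, so we can fix $v\in B$. Let $x\in C$. Since $B\setminus\{v\}\notin\mathcal T_{2j+1}(x)$, there is $z\in Q_{2j+1}(x)\subseteq N(x)$ with $v\in A(z)$. By Lemma 1, $x$ is within $G$-distance $p+1$ of $v$. Therefore $C$ has $G$-diameter at most $2p+2$. ∎

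### 6.2 Proofs of Theorem 1 and Corollary 1

Given $s>0$, put $r=(2L_p+2)s$. By the triangle inequality, $H=G_s$ and $G=G_r$ satisfy the hypotheses of Proposition 1. The resulting $s$-clusters have diameter at most
$$(2p+2)r=4(p+1)(L_p+1)s.$$
For the numerical bound, note that $L_p\le(T_p+1)^{a_p}$ and $T_p+1\le(p+1)^{p+1}$. Hence
$$\log_2L_p\le2^{p-1}(p+1)\log_2(p+1)\le4^p.$$
This proves Theorem 1.

For Corollary 1, suppose that the support of $P$ has strict capacity at least $N$. Discarding leaves gives a strictly dense set of exactly $N$ points. Strict inequalities survive small perturbations, so an $N$-point sample is strictly dense with positive probability.

In such a sample, all $\binom{N-1}{2}$ pairs of leaves precede every pair containing the center. Thus $\alpha_N=\binom{N-1}{2}+1$, a contradiction. The support therefore has strict capacity at most $N-1$, and Theorem 1 applies with $p=N-2$. ∎

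### 6.3 Proof of Theorem 2

If $d'$ exists, then $\dim_{\rm AN}(S,d)=\dim_{\rm AN}(S,d')<\infty$ by Theorem 1. For completeness, we prove the classical direction as well.

Suppose that $\dim_{\rm AN}(S,d)\le m$ with constant $c$. Put $\lambda=8c+8$, and define an auxiliary metric
$$e(x,y)=\sup_{k\in\mathbb Z}\ 2^k\min\{1,\lambda^{-k}d(x,y)\}.$$
Inspecting the terms of the supremum gives
$$e(x,y)<2^k\Rightarrow d(x,y)<\lambda^k,\qquad d(x,y)\le\tfrac12\lambda^{k+1}\Rightarrow e(x,y)\le2^k.\tag{2}$$

For each $k\in\mathbb Z$, fix a coloring from Definition 2 at scale $4\lambda^k$. For each of its clusters $U$ and each $\tau\in(2^k,2^{k+1}]$, put
$$U^+=\{x:d(x,U)\le\lambda^k\},\qquad U_\tau=\{x:e(x,U^+)<\tau-2^k\}.$$
Write $x\sim_\tau y$ if some $U_\tau$ contains both points. By (2), every point of $U_\tau$ is at $d$-distance less than $2\lambda^k$ from $U$. For $\tau\in(2^k,2^{k+1}]$, we obtain three facts.

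- **(a)** Each point lies in at most $m+1$ sets $U_\tau$, at most one for each color.
- **(b)** If $x\sim_\tau y$, then $d(x,y)\le(4c+4)\lambda^k=\frac12\lambda^{k+1}$.
- **(c)** If $d(x,y)\le\lambda^k$, then $x\sim_\tau y$.

The relations $\sim_\tau$ increase with $\tau$. Within one dyadic interval this is clear, and across intervals it follows from (b) and (c). Define
$$d'(x,y)=\inf\{\tau>0:x\sim_\tau y\}.$$
Since $U_\tau$ is defined by a strict inequality, $d'(x,y)<\tau$ is equivalent to $x\sim_\tau y$. By (b) and (2), $e\le d'$.

If $\lambda^{k-1}<d(x,y)\le\lambda^k$, then (b) and (c) give $2^{k-1}\le d'(x,y)\le2^k$. So $d'$ is within a factor $2$ of $d^\gamma$, where $\gamma=\log_\lambda2$.

To check the triangle inequality, take $\sigma>d'(x,y)$ and $\tau>d'(y,z)$. By symmetry, assume $\tau\le\sigma$, and let $\sigma\in(2^k,2^{k+1}]$. Choose $U$ with $x,y\in U_\sigma$.

- If $\sigma+\tau\le2^{k+1}$, then $e(y,z)<\tau$ gives $x,z\in U_{\sigma+\tau}$.
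- Otherwise, (b) gives $d(x,z)\le\lambda^{k+1}$, and (c) gives $d'(x,z)\le2^{k+1}$.

In both cases $d'(x,z)<\sigma+\tau$, so $d'$ is a metric.

Finally, consider a strictly dense set for $d'$ with at least two leaves. Let $\tau$ be the least distance between its leaves. Each leaf shares a set $U_\tau$ with the center, and no two leaves share one. By (a), there are at most $m+1$ leaves. ∎

### 6.4 Proofs of Theorem 3 and Corollary 2

**One scale.** Given $R>0$, color $S$ by words in $\{0,1\}^k$ so that the $2^kR$-clusters have uniformly bounded diameters. Let $\ell(x,y)\in\{0,\dots,k\}$ be the length of the longest common prefix of the colors of $x$ and $y$. Define a graph $\Gamma$ by joining $x$ and $y$ when either

- $\ell(x,y)<k$ and $d(x,y)\le2^{\ell(x,y)}R$, or
- $x$ and $y$ lie in the same cluster.

This graph contains all pairs at distance at most $R$, and its edges have bounded length.

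The neighborhood of $x$ is the union of its own cluster and the sets
$$Y_j=\{y:\ell(x,y)=j,\ d(x,y)\le2^jR\},\qquad0\le j<k.$$
If $y,z\in Y_j$, their colors agree in the first $j+1$ places, because the alphabet is binary. Also $d(y,z)\le2^{j+1}R$, so $y$ and $z$ are adjacent. Thus *every neighborhood in $\Gamma$ is a union of $k+1$ cliques*.

**The metric $d'$.** Put $D_0=0$. For $i\ge1$, apply the construction with $R_i=\max\{i,2D_{i-1}\}$. Denote the resulting graph by $\Gamma_i$ and its prefix function by $\ell_i$. Choose $D_i\ge R_i$ that bounds the lengths of its edges. Then $\Gamma_i\subseteq\Gamma_{i+1}$, and the endpoints of any two-edge path in $\Gamma_i$ are adjacent in $\Gamma_{i+1}$.

For $x\ne y$, let $d'(x,y)$ be the least $i$ such that $x$ and $y$ are adjacent in $\Gamma_i$. For distinct $x,y,z$,
$$d'(x,z)\le\max\{d'(x,y),d'(y,z)\}+1.\tag{3}$$
So $d'$ is a metric. It is coarsely equivalent to $d$, since $d'\le\lceil d\rceil$ and $d\le D_{d'}$. Its threshold graphs of radius at least $1$ are the graphs $\Gamma_i$, and those of smaller radius join no distinct points. Hence $K^\circ(S,d')\le k+2$.

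**The metric $d''$.** Suppose that $S$ is countable, and fix an injection $\iota:S\to\{1,2,\dots\}$. For $x\ne y$, write $i=d'(x,y)$ and $\ell=\ell_i(x,y)$. Define
$$d''(x,y)=i+1+\frac{1}{k+2}\cdot\begin{cases}k+1-\ell,&\ell<k,\\[2pt] 1-2^{-\max\{\iota(x),\iota(y)\}},&\ell=k.\end{cases}$$
For distinct points, $d'+1<d''<d'+2$. By (3), $d''$ is a metric, and it is coarsely equivalent to $d$.

Consider a center $x$ and leaves whose mutual $d''$-distances are at least $t$, where $t$ is the largest distance from $x$ to a leaf. Let $t\in(i+1,i+2)$. Every leaf $y$ has $d'(x,y)\le i$, and we count three groups.

1. At most $k+1$ leaves have $d'(x,y)<i$. Indeed, two points in one clique of $\Gamma_{i-1}$ have $d''$-distance less than $t$. This group is empty when $i=1$.
2. For each $j<k$, at most one leaf has $d'(x,y)=i$ and $\ell_i(x,y)=j$. Two such leaves $y,z$ would be adjacent in $\Gamma_i$, with $\ell_i(y,z)>j$. This would give $d''(y,z)<d''(x,y)\le t$.
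3. At most two leaves have $d'(x,y)=i$ and $\ell_i(x,y)=k$. Three such leaves $y,z,w$ would lie in one cluster. If $\iota(w)$ is the largest of their indices, then $d''(y,z)<d''(x,w)\le t$.

There are at most $2k+3$ leaves, so $K(S,d'')\le2k+4$. This proves Theorem 3.

The upper bound in Corollary 2 follows with $k=\lceil\log_2(m+1)\rceil$, and $k=1$ gives finiteness when $m\le1$. Conversely, suppose that a coarsely equivalent metric has strict capacity at most $p+1$. Theorem 1 and the coarse invariance of $\operatorname{asdim}$ give $m\le2^{4^p}$, which is the lower bound. ∎

### 6.5 Proofs of Proposition 2 and Theorem 4

On a nondegenerate metric sphere in $\mathbb E^n$, $\mathbb S^n$ or $\mathbb H^n$, the law of cosines makes distance a strictly increasing function of the central angle. Every such sphere therefore has the strict capacity of $\mathbb S^{n-1}$. Moreover,
$$K^\circ(\mathbb E^{n-1})\le K^\circ(\mathbb S^{n-1})\le K^\circ(\mathbb E^n).$$
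The first inequality holds because a strictly dense set remains so when it is shrunk sufficiently and mapped to the sphere by the exponential map. The second follows by using chordal distances.

Seen from the center, the leaves of a strictly dense set in $\mathbb E^n$ make pairwise angles greater than $\pi/3$. A volume comparison bounds their number by $3^n$. Conversely, random sign vectors give $2^{\Omega(n)}$ unit vectors with pairwise inner products less than $1/2$. Together with the origin, these form a strictly dense set.

In a tree, each metric sphere is an ultrametric space, so it contains no strictly dense triple. This proves Proposition 2.

For Theorem 4, fix $s>0$ and let $c$ be the constant in Theorem 1. For each integer $j\ge0$, color the sphere of radius $js$ about $o$ with $L_p+1$ colors, so that its $3s$-clusters have diameter at most $3cs$.

If $js\le d(o,x)<(j+1)s$, choose a geodesic from $o$ to $x$, and let $\pi(x)$ be its point on that sphere. Then $d(x,\pi(x))<s$. Color $x$ by the parity of $j$ together with the color of $\pi(x)$. This uses $2L_p+2$ colors.

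Points in distinct annuli of the same parity are more than $s$ apart, so each $s$-cluster lies in one annulus. The map $\pi$ sends it into a single $3s$-cluster of the corresponding sphere. Its diameter is therefore at most $(3c+2)s$. ∎

### 6.6 Proof of Corollary 3

We use three published results.

- If $\dim_{\rm AN}X\le m$, then some snowflake of $X$ has a bi-Lipschitz embedding in a product of $m+1$ metric trees [2, Theorem 1.3].
- A finite weighted tree, scaled by any sufficiently large factor, embeds in $\mathbb H^2$ with distortion at most $2$ [18].
- Any $N$ points of a Hilbert space embed in $O(\log N)$ Euclidean dimensions with distortion at most $2$ [19].

Suppose that one of the two assertions fails. For each $i\ge1$, choose a finite space $S_i$ with $K^\circ(S_i)\le p+1$ that has no map of the required kind with relaxation $i$. Choose $R_1<R_2<\cdots$ with $R_i>\operatorname{diam}S_i$. On the disjoint union $X$, keep each given metric, and place points of $S_i$ and $S_j$ at distance $R_j$ when $i<j$. This defines a metric.

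Consider a finite set with at least three points that meets several pieces, and let $j$ be the largest index it meets. Each of its points is at distance $R_j$ from another one, and no distance in the set exceeds $R_j$. So it is not strictly dense. Hence $K^\circ(X)\le p+1$.

By Theorem 1, some snowflake $d^\gamma$ of $X$ has a bi-Lipschitz embedding in a product of $L_p+1$ trees. In each factor, the image of $S_i$ spans a finite weighted tree. Scale these trees by one sufficiently large factor, and embed each in $\mathbb H^2$. This embeds $(S_i,d^\gamma)$ in the hyperbolic product with distortion $D$ independent of $i$. Its relaxation is at most $D^{1/\gamma}$.

For the Euclidean assertion, give the product of the finite trees the sum metric. Its square root embeds isometrically in a Hilbert space: root each tree, assign mutually orthogonal vectors of length $\sqrt w$ to the edges of weight $w$, and sum along the paths from the roots. After dimension reduction, $(S_i,d^{\gamma/2})$ embeds in $O(\log|S_i|)$ dimensions with distortion $D'$ independent of $i$. The relaxation is at most $(D')^{2/\gamma}$.

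In either case, we contradict the choice of $S_i$ for large $i$. ∎
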